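# Between the scan and the average likelihood ratio: optimal detection without scale calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a constant signal on an unknown interval in standard Gaussian white noise. The scan is optimal only for very short signals and the average likelihood ratio only for long ones. The known remedies treat intervals of different lengths differently, and we show that this is unnecessary. We first find the detection threshold of the average of the $p$th powers of all local likelihood ratios, for each fixed $p>0$. There is a phase transition at $p=2$, where the statistic narrowly misses optimality. Divided by $\log^3 n$, it then converges under the null hypothesis to $2/(9\pi^2N^2)$, with $N$ standard normal. We next determine all fixed, nondecreasing, unbounded transformations of the likelihood ratio whose plain average is asymptotically optimal at every scale and every significance level. One example is $\mathrm{LR}^2/(2+\log \mathrm{LR})^4$. For signals of vanishing length at the detection boundary, it has the same limiting minimax power as the best test that knows the length. The characterization rests on an exact integral test for the finiteness of the Garsia–Rodemich–Rumsey functional of the standardized Brownian increments.

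**Keywords and phrases.** Scan statistic, average likelihood ratio, optimal detection, integral test, stable law.

**AMS subject classification.** 62G10, 60G17, 60F05.

## 1 Introduction and overview of results

A search for a signal of unknown location and extent produces one likelihood ratio for each candidate interval, and these have to be combined into a single test. Chan and Walther (2013) compared two ways of doing this. The maximum, or scan, is optimal only on the smallest scales. The average likelihood ratio (ALR) is optimal on large scales but loses a factor $\sqrt2$ on small ones.

Optimality on all scales can be restored with a penalty that depends on the length of the interval (Dümbgen and Spokoiny (2001)), with separate critical values for blocks of lengths (Walther (2010)), or by thinning out the long intervals before averaging (Chan and Walther (2013), Rivera and Walther (2013)). Scale calibration has since been refined and extended by Sharpnack and Arias-Castro (2016), Proksch, Werner and Munk (2018), Datta and Sen (2021), Walther and Perry (2022), and Köhne and Mies (2025). The Besov–Orlicz statistic of Mies (2026) has no explicit penalty, but it aggregates each length separately. All of these procedures need to know which length belongs to which local statistic.

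The scan and the ALR do not use that information, and they fail in opposite directions. So we ask whether something between them is optimal. Can one detect optimally from the unordered list of the local likelihood ratios?

In Section 2 we examine the obvious candidates, the power means. We determine their detection thresholds up to a bounded additive term. None is optimal, but the root mean square fails only on very large scales, and we find its limiting null distribution.

In Section 3 we allow any fixed monotone transformation of the likelihood ratios. An integral test decides whether their average is bounded in probability under the null hypothesis. For unbounded transformations this leads to a necessary and sufficient condition for optimality, and to a positive answer to our question. To our knowledge, these are the first tests shown to be optimal on all scales that are symmetric functions of all the local statistics.

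Section 4 discusses the scope of the results, and Section 5 contains the proofs. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The standard normal distribution function is $\Phi=1-\bar\Phi$.

## 2 Power means of the likelihood ratios

The data are
$$Y_i=\mu_n\mathbf 1_{I_n}(i/n)+Z_i,\qquad i=1,\dots,n,$$
with independent standard normal $Z_i$ and an unknown interval $I_n$ in $\mathcal J_n:=\{(j/n,k/n]:0\le j<k\le n\}$. We test $\mu_n=0$. The extent and the strength of the signal are
$$h_n:=|I_n|,\qquad \theta_n:=|\mu_n|\sqrt{nh_n}.$$
For $I\in\mathcal J_n$ put
$$Y_n(I):=\frac{\sum_{i/n\in I}Y_i}{\sqrt{n|I|}},\qquad \mathrm{LR}(I):=\exp\bigl(Y_n(I)^2/2\bigr).$$
Each test below rejects when its statistic exceeds $\tau_n$, the $(1-\alpha)$ quantile of its null distribution. Following Chan and Walther (2013), we call a statistic *optimal* if, for every $\alpha\in(0,1)$, the power tends to one whenever
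$$\theta_n-\sqrt{2\log(1/h_n)}\to\infty. \tag{1}$$

For $p>0$ let
$$A_{n,p}:=\frac1{n^2}\sum_{I\in\mathcal J_n}\mathrm{LR}(I)^p .$$
Then $A_{n,1}$ is the ALR, and the scan corresponds to $p\to\infty$.

**Theorem 1.** *Fix $p>0$ and $\alpha\in(0,1)$, and define $\theta_{n,p}\ge0$ by*
$$\theta_{n,p}^2=\begin{cases}\frac4p\log\frac1{h_n}, & p<2,\\[2pt] 2\log\frac1{h_n}+3\log\log n, & p=2,\\[2pt] \frac4p\log\frac1{h_n}+\bigl(2-\frac4p\bigr)\log n, & p>2.\end{cases}$$

1. *If $\theta_n-\theta_{n,p}\to\infty$, then the power of $A_{n,p}$ tends to $1$.*
2. *If $\theta_n-\theta_{n,p}\to-\infty$, then the power of $A_{n,p}$ is at most $\alpha+o(1)$.*

For $p=1$ this sharpens Theorem 2 of Chan and Walther (2013), whose negative part requires $\theta_n$ to be below the threshold by a constant factor. Every $p<2$ loses on small scales, like the ALR. Every $p>2$ loses on large scales, like the scan. The root mean square attains (1) as soon as $h_n\le\exp(-(\log\log n)^2)$. For signals of fixed extent it needs $\theta_n\approx\sqrt{3\log\log n}$, where the scan needs $\sqrt{2\log n}$.

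The exponent 2 has a simple heuristic explanation. A large value $y$ of the local statistic on an interval of length $h$ is shared by the intervals whose endpoints lie within about $h/y^2$ of its own. These form a fraction $h^2/y^4$ of $\mathcal J_n$, so the multiplicity of a large value reveals its scale. Up to logarithms, such a cluster contributes $h^2\mathrm{LR}^p$ to the average. By (1), a test should react when $h\cdot\mathrm{LR}$ is large, and the contribution is a function of this product only if $p=2$.

At $p=2$ all scales contribute to the null distribution.

**Theorem 2.** *Under the null hypothesis,*
$$\frac{A_{n,2}}{\log^3n}\ \xrightarrow{d}\ \frac{2}{9\pi^2N^2},\qquad N\sim N(0,1).$$

The limit is stable with index $1/2$. Stable laws are known to arise for likelihood ratios averaged over locations at one scale, see Burnashev and Begmatov (1990). The scan, in contrast, has a Gumbel limit that is produced by intervals with about $\log n$ points (Siegmund and Venkatraman (1995), Kabluchko (2007)).

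## 3 The averages that are optimal

Theorem 2 suggests damping the squared likelihood ratio slightly. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and independent of $n$, and set
$$T_n(\psi):=\frac1{n^2}\sum_{I\in\mathcal J_n}\psi(|Y_n(I)|),\qquad T(\psi):=\iint_{0<s<t<1}\psi\Bigl(\frac{|W(t)-W(s)|}{\sqrt{t-s}}\Bigr)ds\,dt,$$
where $W$ is Brownian motion. The second quantity is the functional of Garsia, Rodemich and Rumsey (1970). Both are governed by
$$K(\psi):=\int_0^\infty\sqrt{\psi(y)}\;y^2e^{-y^2/2}\,dy .$$

**Theorem 3.** *Let $\psi$ be nondecreasing and let the null hypothesis hold.*

1. *If $K(\psi)<\infty$, then $T(\psi)<\infty$ almost surely and $T_n(\psi)\xrightarrow{d}T(\psi)$. Moreover, for an absolute constant $C$ and all $n$ and $\lambda>0$,*
$$P(T_n(\psi)>\lambda)\le CK(\psi)/\sqrt\lambda .$$
2. *If $K(\psi)=\infty$, then $T(\psi)=\infty$ almost surely and $T_n(\psi)\to\infty$ in probability.*

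The usual way to show $T(\psi)<\infty$ is to take its expectation. For $\psi(y)=e^{cy^2}$ this works if $c<1/2$, whereas $T(\psi)$ is finite exactly if $c<1$. Theorem 3 is a counterpart for integrals of the test of Chung, Erdős and Sirao (1959) for the uniform modulus of $W$.

Heuristically, the longest interval on which the noise reaches the level $y$ has length about $y^3e^{-y^2/2}$. Its cluster contributes $\psi(y)y^2e^{-y^2}$ times a random factor with tail index $1/2$. The scales of such variables add through their square roots, and one term for each unit of $y^2$ gives $K(\psi)$.

**Theorem 4.** *Let $\psi$ be nondecreasing and unbounded. Then $T_n(\psi)$ is optimal if and only if both of the following hold:*

(a) *$K(\psi)<\infty$;*

(b) *$\psi(y)\ge\exp(y^2-Dy)$ for some constant $D$ and all large $y$.*

For example, the increasing and strictly convex function $\psi_\gamma(y)=e^{y^2}(\gamma+y^2)^{-\gamma}$, $\gamma>0$, gives an optimal test exactly if $\gamma>3$. For $\gamma=4$ the statistic is a constant multiple of
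$$\frac1{n^2}\sum_{I\in\mathcal J_n}\frac{\mathrm{LR}(I)^2}{(2+\log\mathrm{LR}(I))^4}. \tag{2}$$

The theorem also covers rules that add up a decreasing, unbounded function $g$ of the local two-sided p-values. The conditions become
$$\int_0^1\sqrt{g(x)}\,\log\frac1x\,dx<\infty,\qquad g(x)\ge x^{-2}e^{-D\sqrt{\log(1/x)}}\ \text{ for small }x.$$
So neither Fisher's combination nor the harmonic mean p-value (Wilson (2019)) is optimal here, even with exact critical values.

Condition (1) ignores bounded changes in $\theta_n$. The next result shows that (2) loses nothing at that finer level.

**Theorem 5.** *Let $\psi$ be increasing and strictly convex, with $K(\psi)<\infty$ and $\log\psi(y)=y^2+o(y)$. Let $h_n\to0$ and $\theta_n=\sqrt{2\log(1/h_n)}+b$ for a fixed $b\in\mathbb R$. Then the power of $T_n(\psi)$, minimized over the location and sign of the signal, converges to*
$$\alpha+(1-\alpha)\Phi(b).$$
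*No level $\alpha$ tests have a larger limiting minimum power, even if they depend on $h_n$ and $\theta_n$.*

The upper bound is classical, see Ingster and Suslina (2003). Power functions of this form were obtained for scale-calibrated scans by Sharpnack and Arias-Castro (2016) and Proksch, Werner and Munk (2018). What is new is that the bound is reached with no calibration across scales.

## 4 Conclusion

Optimal detection on all scales does not require the lengths of the intervals, because the overlap between intervals already records them in the list of likelihood ratios. A plain average exploits this if it uses essentially the square of the likelihood ratio, damped enough to pass the integral test.

Our results concern Gaussian noise of known variance, and the statements about power are asymptotic. We make no claim about power in moderate samples, where asymptotically optimal procedures can differ considerably (Walther and Perry (2022)). Direct evaluation of (2) takes $O(n^2)$ steps, so the condensed ALR remains faster. In $d$ dimensions the heuristic of Section 2 suggests the critical power $2$ for axis-parallel boxes and $1+1/d$ for cubes, but we have not proved this.

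## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one. We may assume $\mu_n\ge0$ and $\psi\not\equiv0$, and we write $T_n,T,K$ for $T_n(\psi),T(\psi),K(\psi)$.

Let $Z_i=\sqrt n\,(W(\frac in)-W(\frac{i-1}n))$ for a two-sided Brownian motion $W$. For $I=(s,t]$ put $W(I):=W(t)-W(s)$ and $X(I):=W(I)/\sqrt{|I|}$, and let $M_n:=\max_{I\in\mathcal J_n}|X(I)|$. The correlation of $X(I)$ and $X(J)$ is $\rho(I,J)=|I\cap J|/\sqrt{|I||J|}$, and
$$Y_n(I)=X(I)+\theta_n\rho(I,I_n).$$
Since $|I||J|\ge|I\cap J||I\cup J|$, we have
$$\rho^2\le\frac{|I\cap J|}{|I\cup J|}\le\min\Bigl(\frac{|I|}{|J|},\frac{|J|}{|I|}\Bigr),\qquad 1-\rho\ge\frac14\min\Bigl(1,\frac{|I\triangle J|}{|I|}\Bigr). \tag{3}$$
The usual bounds on the normal hazard rate give, for $z\ge u\ge1$ and $x\ge0$,
$$\bar\Phi(u-x)\le e^{2ux}\bar\Phi(u),\qquad \bar\Phi(z)\le e^{-(z^2-u^2)/2}\bar\Phi(u). \tag{4}$$

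At most $n^2h$ members of $\mathcal J_n$ have length $\le h$, and at most $n^2h^2$ lie in a given interval of length $h$. Superscripts $\le\delta$ and $>\delta$ restrict a sum or integral to intervals of those lengths. Finally, put
$$w_k:=\sqrt{k\,\psi(\sqrt k)}\;e^{-k/2},\qquad H(x):=\sum_{1\le k\le x}w_k,\qquad K_n:=H(2\log n).$$
Monotonicity of $\psi$ gives $H(\infty)\asymp K$, with absolute constants.

Lemmas 1 to 5 concern the null hypothesis. The first is standard; exact asymptotics are in Kabluchko (2007).

**Lemma 1.** *For every interval $J$, $h>0$ and $u\ge1$,*
$$P\Bigl(\sup_{I\subset J,\,|I|\ge h}|X(I)|>u\Bigr)\le C\frac{|J|}hu^3e^{-u^2/2},\qquad P(M_n>u)\le C_1nue^{-u^2/2}.$$

**Proof of Lemma 1:** By summing over dyadic lengths, it suffices to treat $h\le|I|\le2h$. Take a grid of mesh $d=h/(4u^2)$ and let $I_0$ be the largest grid interval in $I$. Then $|I_0|\ge h/2$, and there are at most $Cu^4|J|/h$ possible $I_0$.

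For fixed $I_0$, the largest gains from extending it into the two adjacent cells have the form $\sqrt d\,|N_1|$ and $\sqrt d\,|N_2|$, where $N_1,N_2,X(I_0)$ are independent standard normals. So $X(I)>u$ implies $X(I_0)>u-(|N_1|+|N_2|)/u$. By (4) this has probability at most $C\bar\Phi(u)$, and the first bound follows by symmetry.

For the second bound, apply the first with $h=u^2/n$, and use a union bound for the at most $nu^2$ shorter intervals. $\square$

**Lemma 2.** *For all $n,k\ge1$ and $\lambda>0$,*
$$P(T_n>\lambda,\ M_n\le\sqrt k)\le CH(k)/\sqrt\lambda. \tag{5}$$
*If $K<\infty$, then $T<\infty$ almost surely, $T_n\to T$ in probability, and*
$$\lim_{\delta\to0}\sup_nP(T_n^{\le\delta}>\epsilon)=0\quad\text{for all }\epsilon>0. \tag{6}$$
*In that case $T$ has no atoms if $\psi$ is strictly convex, and $T$ is unbounded if $\psi$ is.*

**Proof of Lemma 2:** For $u\ge1$ let $V(u):=n^{-2}\#\{I\in\mathcal J_n:|X(I)|>u\}$. Apply Lemma 1 to the intervals of length at least $h=u^2\sqrt\lambda$, and Markov's inequality to the others:
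$$P(V(u)>\lambda)\le\frac{Cu^3e^{-u^2/2}}h+\frac{2h\bar\Phi(u)}\lambda\le\frac{Cue^{-u^2/2}}{\sqrt\lambda}.$$
On $\{M_n\le\sqrt k\}$ we have $T_n\le\sum_{i\le k}\xi_i$, where $\xi_1=\psi(1)$ and $\xi_i=\psi(\sqrt i)V(\sqrt{i-1})$ for $i\ge2$. These variables satisfy $P(\xi_i>\lambda)\le Cw_i/\sqrt\lambda$. Hence
$$P\Bigl(\sum_{i\le k}\xi_i>\lambda\Bigr)\le\sum_{i\le k}E\min(1,\xi_i/\lambda)=\sum_{i\le k}\int_0^1P(\xi_i>\lambda s)\,ds\le\frac{CH(k)}{\sqrt\lambda}.$$

Now let $K<\infty$. The field $X$ is continuous, and almost surely $|X(I)|$ is a continuity point of $\psi$ for almost all $I$. By bounded convergence,
$$T_n^{>\delta}\to T^{>\delta}\quad\text{a.s., also if the $X(I)$ are perturbed by a uniform }o(1). \tag{7}$$
Together with (5) this gives $P(T>\lambda)\le CK/\sqrt\lambda$. Next,
$$T_n^{\le\delta}\le\delta\psi(a)+T_n(\psi\mathbf 1_{(a,\infty)}),$$
and $K(\psi\mathbf 1_{(a,\infty)})\to0$ as $a\to\infty$. So (5) implies (6), and $T_n\to T$ follows.

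On $[0,1]$ write $W(t)=B(t)+\zeta t$, with a Brownian bridge $B$ and an independent standard normal $\zeta$. Fix $B$. If $\psi$ is strictly convex, then $T$ is strictly convex in $\zeta$ where it is finite, so it takes each finite value at most twice. If $\psi$ is unbounded, then $T\to\infty$ as $\zeta\to\infty$, by Fatou's lemma. $\square$

Call nonrandom families $\mathcal C_n\subset\mathcal J_n$ *thin* if the following holds for some constant $B$. For all $n$ and all integers $\ell\ge0$, there are at most $Be^{\ell/10}$ intervals of length $3e^{-\ell}$ such that each $I\in\mathcal C_n$ with $e^{-\ell-1}<|I|\le e^{-\ell}$ lies in one of them.

**Lemma 3.** *For thin families let $R_n:=n^{-2}\sum_{I\in\mathcal C_n}\psi(|X(I)|+1)$. Then*
$$\lim_{\delta\to0}\limsup_nP(R_n^{\le\delta}>\epsilon K_n^2)=0\quad\text{for all }\epsilon>0.$$
*If $K=\infty$, then $R_n=o_p(K_n^2)$.*

**Proof of Lemma 3:** Fix $\ell_0\ge24$. By Lemma 1, outside an event of probability at most $CB\sum_{\ell\ge\ell_0}\ell^{3/2}e^{-\ell/40}$, we have $|X(I)|\le\sqrt\ell/2$ for all members of all length classes $\ell\ge\ell_0$. Only classes with $\ell\le\log n$ occur. With $k=\lceil\ell/2\rceil$,
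$$\psi(\sqrt\ell/2+1)\le\psi(\sqrt k)\le e^kw_k^2\le e^{\ell/2+1}K_n^2.$$
Class $\ell$ has at most $n^2e^{-\ell}$ members, so these classes contribute at most $Ce^{-\ell_0/2}K_n^2$. The classes $\ell<\ell_0$ contribute $O_p(1)$. Let $\ell_0\to\infty$. $\square$

Let $k_n$ be the smallest integer $k\ge1$ with $C_1n\sqrt ke^{-k/2}\le1/4$. Then $P(M_n>\sqrt{k_n})\le1/4$ and $k_n-2\log n\to\infty$. Also $n\sqrt ke^{-k/2}\ge c$ for $1\le k\le k_n$.

**Lemma 4.** *If $K=\infty$ and $A\ge1$, then $P\bigl(\min(T_n,T)\ge A^2H(k_n)^2\bigr)\ge c/A$ for all large $n$.*

**Proof of Lemma 4:** For each level we choose the scale at which one cluster is enough to reach the bound. We then use a second moment argument of the type in Chung, Erdős and Sirao (1959).

*Choice of scales.* Write $H=H(k_n)$. Call $k$ good if $k_0\le k\le k_n$ and $w_k\ge He^{-k/4}$, where $k_0=k_0(A)$ is large. Since $H\to\infty$, the sum of $w_k$ over good $k$ is eventually at least $H/2$. For good $k$ put
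$$d_k:=\Bigl\lceil\frac{nAH}{\sqrt{\psi(\sqrt k)}}\Bigr\rceil\le CnA\sqrt ke^{-k/2}\frac H{w_k}.$$
The inequality holds because the number being rounded is at least $c$. It gives $kd_k/n\le CAk^{3/2}e^{-k/4}\le1/10$.

Let $\mathcal F_k$ consist of the intervals with endpoints in $(d_k/n)\mathbb Z\cap[d_k/n,1-d_k/n]$ and with $kd_k\le n|I|\le2kd_k$. Then
$$m_k:=\#\mathcal F_k\cdot\bar\Phi(\sqrt k)\asymp\frac n{d_k}\sqrt ke^{-k/2}\ge\frac{cw_k}{AH}.$$
Group the good $k$ by the value of $j(k):=\lfloor\log_2(kd_k)\rfloor$, and retain only the smallest $k$ of each group. Within a group $m_k\asymp n2^{-j}k^{3/2}e^{-k/2}$, so the first term is at least a constant fraction of the group's total. The sum $m$ of the retained $m_k$ therefore satisfies $m\ge c/A$.

*The events.* For retained $k$ and $I=(s,t]\in\mathcal F_k$, put $u=\sqrt k$ and $\delta=d_k/n$. Let $E_{k,I}$ be the event that $X(I)>u+3/u$ and that
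$$W(s)-W(s-a)\ge-\sqrt\delta,\qquad W(t+a)-W(t)\ge-\sqrt\delta\qquad\text{for all }0\le a\le\delta.$$
By independence and (4), $P(E_{k,I})\ge c\bar\Phi(u)$. Since $\delta\le|I|/u^2$, on this event every $I'=(s-a,t+a']$ with $a,a'\in[0,\delta]$ has
$$X(I')\ge\frac{u+1/u}{\sqrt{1+2/u^2}}\ge u.$$
So $E_{k,I}$ implies $\min(T_n,T)\ge\delta^2\psi(u)\ge A^2H^2$.

*The second moment.* Consider $(k,I)$ and $(k',J)$ with $u=\sqrt k\ge v=\sqrt{k'}$. Put $\rho=\rho(I,J)$ and $q=P(X(I)>u,\,X(J)>v)$.

If $\rho\le1/k$, then conditioning on $X(I)$ and using (4) gives
$$q\le2\int_u^\infty\bar\Phi(v-\rho x)\,d\Phi(x)\le2\bar\Phi(v)\int_u^\infty e^{2x/u}\,d\Phi(x)\le C\bar\Phi(u)\bar\Phi(v).$$
These pairs contribute at most $Cm^2$ to the sum of all $q$.

For the other pairs we use $(u+v)^2/(2+2\rho)\ge v^2+u^2(1-\rho)/8$ and (4) to get
$$q\le P\bigl(X(I)+X(J)>u+v\bigr)\le\bar\Phi(v)\,e^{-k(1-\rho)/16}.$$
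Fix $(k',J)$. We claim that the last exponential has a bounded sum over all $(k,I)$ with $\rho>1/k$. For such pairs $I$ and $J$ overlap, so $|I\triangle J|$ is the sum of the distances between corresponding endpoints.

If $|I\triangle J|\le|I|/2$, then $|I|\asymp|J|$, which leaves a bounded number of retained $k$. For each of them (3) gives $k(1-\rho)\ge n|I\triangle J|/(8d_k)$. The sum over $I\in\mathcal F_k$ is thus bounded by a product of two geometric series.

If $|I\triangle J|>|I|/2$, then $1-\rho\ge1/8$. By (3), $\rho>1/k$ forces $k^{-2}\le|I|/|J|\le k^2$. Hence at most $Ck^4$ members of $\mathcal F_k$ occur, and they occur only if $2^{|j(k)-j(k')|}\le Ck^2$. Their sum is at most
$$Ck^4e^{-k/128}\le Ck^{-2}\le C2^{-|j(k)-j(k')|}.$$
This is summable over the retained $k$, which proves the claim.

The sum of $P(E_{k,I}\cap E_{k',J})$ over all pairs is therefore at most $C(m+m^2)$. By the Cauchy–Schwarz inequality, the union of the events has probability at least $cm^2/(m+m^2)\ge c/A$. $\square$

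Write $Q(\xi,\lambda):=\sup_xP(x\le\xi\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Rogozin (1961)) states that independent variables $\xi_i$ satisfy
$$Q\Bigl(\sum_i\xi_i,\lambda\Bigr)\le C\Bigl(\sum_i(1-Q(\xi_i,\lambda))\Bigr)^{-1/2}.$$

**Lemma 5.** *If $K=\infty$ and $\epsilon_n\to0$, then $Q(T_n,\epsilon_nK_n^2)\to0$.*

**Proof of Lemma 5:** By (5) there is an absolute constant $A\ge2$ with $P(T_n\le A^2H(k_n)^2/2)\ge1/2$. Together with Lemma 4 this gives $Q(T_n,H(k_n)^2)\le1-c$ for large $n$.

Fix an integer $m$. Cut the data into $m$ blocks of $n'=\lfloor n/m\rfloor$ points and a remainder block. The intervals that lie in no single block form a thin family, so they contribute $o_p(K_n^2)$. The $m$ blocks contribute independent copies of $(n'/n)^2T_{n'}$, and the remainder is independent of them. Eventually $H(k_{n'})\ge K_n$. Hence the Kolmogorov–Rogozin inequality gives $\limsup_nQ(T_n,\epsilon_nK_n^2)\le C/\sqrt m$. Let $m\to\infty$. $\square$

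The last two lemmas concern the alternative.

**Lemma 6.** *There are variables $\eta_n=O_p(1/(1+\theta_n))$ such that*
$$T_n\ge\frac{h_n^2}{16(1+\theta_n)^4}\,\psi\bigl((\theta_n+X(I_n)-\eta_n)_+\bigr).$$

**Proof of Lemma 6:** Let $a=h_n/(4(1+\theta_n)^2)$. Moving each endpoint of $I_n$ inward by at most $a$ produces at least $n^2a^2$ members $I$ of $\mathcal J_n$. Uniformly over them,
$$|Y_n(I)|\ge\theta_n\frac{|I|}{h_n}+\frac{W(I)}{\sqrt{h_n}}\ge\theta_n-\frac{2a\theta_n}{h_n}+X(I_n)-O_p\bigl(\sqrt{a/h_n}\bigr).\qquad\square$$

**Lemma 7.** *Suppose that $\theta_n\le\beta_n\to\infty$ and*
$$h_n^2\beta_n^4\,\psi(\beta_n+x)=o(K_n^2)\quad\text{for every }x>0. \tag{8}$$
*If $K=\infty$, then the power of $T_n$ is at most $\alpha+o(1)$. If $K<\infty$, then $T_n\to T$ in probability under these alternatives. The same holds along subsequences.*

**Proof of Lemma 7:** We drop the index from $h_n$ and $\beta_n$. Cut $I_n$ into $m=\min(nh,\lfloor\beta^5\rfloor)$ blocks of at most $2nh/m$ points each. Let $\mathcal C$ consist of the $I\in\mathcal J_n$ whose closure contains an endpoint of a block. Write $T_n=U+R$, where $R$ is the contribution of $\mathcal C$.

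*The part $U$ has almost its null distribution.* An interval outside $\mathcal C$ is either disjoint from $I_n$ or contained in one block. If $m=nh$, only the first case occurs, and the signal does not affect $U$.

Otherwise, note that $U$ is unchanged when all observations in a block change sign. So its law stays the same if the signal receives independent random signs on the blocks. Let $s_i$ be the squared Euclidean norm of the signal on block $i$. Then $s_i\le2\beta^2/m$ and $\sum_is_i\le\beta^2$. The $\chi^2$ divergence of the randomized alternative from the null hypothesis is
$$\prod_i\cosh(s_i)-1\le\exp(\beta^4/m)-1\to0.$$
Thus the laws of $U$ under the alternative and under the null hypothesis differ by $o(1)$ in total variation. The same is true of $U^{\le\delta}$.

*The part $R$ is small.* Consider first the $I\in\mathcal C$ with $|I|>h\beta^2$ or $|I|<h\beta^{-50}$. By (3) they satisfy $|Y_n(I)|\le|X(I)|+1$. They also form a thin family. Indeed, the long ones of class $\ell$ lie within distance $e^{-\ell}$ of $I_n$. The short ones lie within distance $e^{-\ell}$ of one of $m+1\le2\beta^5\le2e^{(\ell+1)/10}$ points. So Lemma 3 applies to them.

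For the other $I\in\mathcal C$ put $r=|\log(|I|/h)|\le50\log\beta$. Those with $\lfloor r\rfloor=i$ lie in one interval whose length is at most $Ce^i$ times theirs. By Lemma 1, the probability that one of them has $|X(I)|>3\sqrt i+x$ is at most $Ce^{-5i/4}e^{-x^2/4}$, for $x\ge1$. Summing over $i$ shows that, uniformly over these intervals,
$$|Y_n(I)|\le\beta e^{-r/2}+3\sqrt r+O_p(1)\le\beta+O_p(1).$$
There are at most $9n^2h^2\beta^4$ of them, so by (8) they contribute $o_p(K_n^2)$.

*Conclusion.* If $K=\infty$, then $R\le\epsilon_nK_n^2$ whp for some $\epsilon_n\to0$. Writing $P_0$ for the null law and using $U\le T_n$, we find that the power is at most
$$P_0(T_n>\tau_n-\epsilon_nK_n^2)+o(1)\le\alpha+o(1),$$
by Lemma 5.

If $K<\infty$, then the bounds above and (6) give $\lim_{\delta\to0}\limsup_nP(T_n^{\le\delta}>\epsilon)=0$ under the alternative. Moreover (8) forces $h\beta^2\to0$. So on intervals longer than $\delta$ the signal adds at most $\beta\sqrt{h/\delta}\to0$, and (7) completes the proof. $\square$

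**Proof of Theorem 1:** Here $w_k=\sqrt k\,e^{(p-2)k/4}$. Let $a_n$ be $1$, $\log^3n$ or $n^{p-2}$ according as $p<2$, $p=2$ or $p>2$. Then
$$h_n^2\exp(p\,\theta_{n,p}^2/2)=a_n=O(K_n^2).$$
Take $k=\lceil2\log n+2\log\log n\rceil$, so that $M_n\le\sqrt k$ whp. By (5), under the null hypothesis,
$$A_{n,p}=O_p(a_n)\ \text{ if }p\le2,\qquad A_{n,p}=O_p(a_n\log^{p-1}n)\ \text{ if }p>2. \tag{9}$$

For part 1 put $b_n=\theta_n-\theta_{n,p}$. In Lemma 6 the argument of $\psi$ is whp at least $\theta_{n,p}+b_n/2$, which is at least $\theta_n/2$. Hence, whp,
$$A_{n,p}\ge ca_n(1+\theta_n)^{-4}e^{pb_n\theta_n/8}\ge a_ne^{\theta_n}.$$
We have $\theta_n\to\infty$, and $\theta_n\ge c\sqrt{\log n}$ if $p>2$. So the bound eventually exceeds $\tau_n$, by (9).

For part 2 take $\beta_n=(\theta_n+\theta_{n,p})/2\to\infty$. For fixed $x$, eventually $\beta_n+x\le\theta_{n,p}-1$. The left side of (8) is then at most
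$$a_n\theta_{n,p}^4e^{-p\theta_{n,p}/2}=o(K_n^2).$$
If $p\ge2$, Lemma 7 gives the claim. If $p<2$, Lemmas 2 and 7 show that $A_{n,p}$ has the same continuous limit law under both hypotheses. The distribution functions then converge uniformly, and the claim follows. $\square$

**Proof of Theorem 2:** By (9), $S:=A_{n,2}/\log^3n$ is tight. Let $\varphi_n(\sigma)=Ee^{-\sigma S}$. We show that, for each $\sigma>0$,
$$-\varphi_n'(\sigma)=\frac{\varphi_n(\sigma)}{3\pi\sqrt\sigma}+o(1). \tag{10}$$
Every subsequential limit law then has the Laplace transform $\exp(-2\sqrt\sigma/(3\pi))$. Since $Ee^{-\sigma/N^2}=e^{-\sqrt{2\sigma}}$, this proves the theorem. We condition on one large local statistic, in the spirit of Siegmund and Yakir (2000).

For $I\in\mathcal J_n$ of length $h$, define $u=u(h)>\sqrt2$ by
$$he^{u^2/2}=u^2\log^{3/2}n.$$
Uniformly in $I$ we have $u\to\infty$ and $u^2=2\log(1/h)+O(\log\log n)$. Let $g_I(y)=E(e^{-\sigma S}\mid X(I)=y)$. Expand the first factor in $-\varphi_n'(\sigma)=E(Se^{-\sigma S})$ and substitute $y=\sqrt{u^2+2\log x}$. This gives
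$$-\varphi_n'(\sigma)=\sqrt{\frac2\pi}\sum_{I\in\mathcal J_n}v_IF_I,\qquad v_I:=\frac{u}{n^2h\log^{3/2}n},\qquad F_I:=\int_{e^{-u^2/2}}^\infty\frac uy\,g_I(y)\,dx.$$
Note that
$$h^2e^{y^2}/\log^3n=x^2u^4. \tag{11}$$
There are $n-j+1$ intervals with $j$ points, so
$$\sum_Iv_I\to\int_0^1\sqrt{2(1-z)}\,dz=\frac{2\sqrt2}3.$$

Fix a small $\eta>0$. Call $I$ regular if $n^{\eta-1}\le h\le n^{-\eta}$ and the concentric interval $I^*$ of length $3h$ lies in $(0,1]$. The other intervals have total weight at most $C\eta+o(1)$. So (10) follows if the $F_I$ are uniformly bounded and, along every sequence of regular intervals,
$$F_I=\frac{\varphi_n(\sigma)}{4\sqrt{\pi\sigma}}+o(1). \tag{12}$$

*Domination.* For $x_0\le1$, splitting at $y=u/2$ shows that the range $x\le x_0$ contributes at most $2x_0+u^2e^{-3u^2/8}$ to $F_I$.

For $x\ge1$ let $a=h/(4\sqrt x\,y^2)$. Given $X(I)=y$, the path on $I$ is a linear function plus a Brownian bridge. With probability at least $1-Ce^{-c\sqrt x}$, the bridge is bounded in absolute value by $\sqrt h/y$ within distance $a$ of both endpoints. Then $X(J)\ge y-3/y$ for the at least $n^2a^2$ intervals $J$ obtained by moving each endpoint inward by at most $a$. By (11), this gives $S\ge cx(u/y)^4\ge cx/(1+\log x)^2$. Thus
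$$g_I(y)\le Ce^{-c\sqrt x}+\exp\bigl(-c\sigma x/(1+\log x)^2\bigr).$$
This bound is integrable on $[1,\infty)$ and does not depend on $n$ or $I$.

*The limit of the integrand.* Fix $x>0$ and a sequence of regular $I$, so that $y^2\asymp\log n$ and $u/y\to1$. The conditional law of $X$ is that of
$$X^y(J):=X(J)+\rho(I,J)\,(y-X(I)).$$
The fields $X^y$ and $X$ agree on intervals disjoint from $I^*$. Call $J$ near if $|I\triangle J|\le h/2$. We check in three ranges that the intervals meeting $I^*$ contribute $o_p(1)$ to $S$ for the field $X$, and that all but the near ones do so for $X^y$.

- If $|J|>hy^4$, then $|X^y(J)-X(J)|\le1$ whp. These intervals form a thin family and $K_n^2\asymp\log^3n$, so Lemma 3 applies.
- If $|J|<hy^{-4}$, then whp $|X^y(J)-X(J)|\le2/y$ and $M_n\le2\sqrt{\log n}=O(y)$. So the terms for the two fields differ by a bounded factor. These intervals lie in a stretch of at most $5nh$ points, and (9) applied to that stretch bounds their contribution by $O_p(h^2)$.
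- In the remaining range Lemma 1 gives $\max_J|X(J)|=O_p(\sqrt{\log y})$. If $J$ is not near, then $\rho\le7/8$ by (3). So whp all values in question are at most $0.9y$ in absolute value. By (11) they contribute at most $Cx^2u^4y^8e^{-0.19y^2}\to0$.

If $I=(s,t]$, the near intervals are $J=(s-ah/y^2,\,t+bh/y^2]$ with $r:=|a|+|b|\le y^2/2$. Here $a$ and $b$ run through a grid of mesh $y^2/(nh)\to0$. On this range
$$B_1(a)=\frac y{\sqrt h}\bigl(W(s)-W(s-ah/y^2)\bigr),\qquad B_2(b)=\frac y{\sqrt h}\bigl(W(t+bh/y^2)-W(t)\bigr)$$
are independent two-sided Brownian motions. With $\rho=\rho(I,J)$ and $\Delta=X(J)-\rho X(I)$ we have
$$X^y(J)^2-y^2=-(1-\rho^2)y^2+2\rho y\Delta+\Delta^2,$$
$$y\Delta=\sqrt{h/|J|}\,\Bigl(B_1(a)+B_2(b)+yX(I)\bigl(1-|I\cap J|/h\bigr)\Bigr).$$
The last term in the bracket is at most $r|X(I)|/y$ in absolute value. Also $(1-\rho^2)y^2\to r$ uniformly on bounded sets. So, uniformly on bounded sets,
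$$X^y(J)^2-y^2=2B_1(a)-|a|+2B_2(b)-|b|+o_p(1).$$

On the whole range, (3) gives $(1-\rho^2)y^2\ge2r/3$. Brownian motion grows sublinearly, so whp $|y\Delta|\le\xi_n+r/20$ with $\xi_n=O_p(1)$, and hence $|\Delta|\le y$. It follows that whp $X^y(J)^2-y^2\le3\xi_n-r/2$ for all near $J$. The Riemann sums therefore converge, and by (11) the contribution of the near intervals tends in distribution to $x^2G_1G_2$, where
$$G_i=\int_{-\infty}^\infty e^{2B_i(a)-|a|}\,da$$
are independent. This contribution depends only on the increments of $W$ in $I^*$, so it is independent of the intervals disjoint from $I^*$. We conclude that
$$g_I(y)=\varphi_n(\sigma)\,Ee^{-\sigma x^2G_1G_2}+o(1).$$

*The constant.* By Dufresne (1990), for a Brownian motion $B$ and $\nu>0$, the integral $\int_0^\infty e^{2(B(a)-\nu a)}da$ is distributed as $1/(2\Gamma_\nu)$, where $\Gamma_\nu$ is gamma with shape $\nu$ and scale 1. For $\nu=1/2$ this is the law of $1/N^2$. Each $G_i$ is a sum of two independent copies, so it is distributed as $4/N^2$, and $EG_i^{-1/2}=(2\pi)^{-1/2}$. Hence
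$$\int_0^\infty Ee^{-\sigma x^2G_1G_2}\,dx=\frac{\sqrt\pi}{2\sqrt\sigma}\cdot\frac1{2\pi}=\frac1{4\sqrt{\pi\sigma}}.$$
With the domination above, this proves (12). $\square$

**Proof of Theorem 3:** Part 1 follows from Lemma 2, with $k\to\infty$ in (5).

Let $K=\infty$. Lemma 5 with $\epsilon_n=1/K_n$ gives $P(T_n\le K_n)\to0$. Lemma 4 gives $P(T=\infty)>0$. The two halves of $(0,1]$ show that $T\ge(T'+T'')/4$ for independent copies $T',T''$ of $T$. So $P(T<\infty)\le P(T<\infty)^2$, and this probability must be zero. $\square$

**Proof of Theorem 4:** Assume (a), (b) and (1). Let $b_n$ be the left side of (1) and put $y_n=\theta_n-b_n/2\ge\theta_n/2$. For large $n$, (b) gives
$$h_n^2\psi(y_n)\ge\exp\bigl(y_n(b_n/2-D)\bigr).$$
So $T_n\to\infty$ in probability by Lemma 6, while $\tau_n=O(1)$ by Theorem 3. Thus $T_n$ is optimal.

Suppose (a) fails. Take $I_n=(0,1]$, and let $\theta_n=\beta_n\to\infty$ so slowly that $\beta_n^4\psi(2\beta_n)=o(K_n^2)$. Then (1) holds, but the power is at most $\alpha+o(1)$ by Lemma 7.

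Suppose (a) holds and (b) fails. Then there are $y_i\ge i$ with $\psi(y_i)\le\exp(y_i^2-iy_i)$ for which the integers
$$n_i=\bigl\lceil\exp\bigl((y_i-i/4)^2/2\bigr)\bigr\rceil$$
increase strictly. For $n=n_i$ take $h_n=1/n$ and $\theta_n=\beta_n=y_i-i/8$. Along this subsequence (1) holds, and the left side of (8) is eventually at most $y_i^4e^{-iy_i/2}\to0$. So $T_n\to T$ under these alternatives, by Lemma 7.

Choose $z$ with $P(T<z)>0$. Since $T$ is unbounded, we can choose a level $\alpha<P(T>z)$. Then $\tau_n\ge z$ eventually, and the power along the subsequence is at most $P(T\ge z)+o(1)$. It does not tend to one. $\square$

**Proof of Theorem 5:** Take any sequence of locations, and pass to a subsequence along which $\tau_n\to\tau$. By Lemma 2, $T$ has no atoms, so $P(T\le\tau)=1-\alpha$. Fix $\epsilon,\delta>0$ and put $y_n=\sqrt{2\log(1/h_n)}$. Then
$$h_n^2\psi(y_n+\epsilon/2)=\exp\bigl(\epsilon y_n+o(y_n)\bigr).$$
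By Lemma 6, the probability that $X(I_n)>\epsilon-b$ and the test accepts tends to zero. Since $\theta_n^2h_n\to0$, (7) also gives $T_n\ge T^{>\delta}-o_p(1)$. Therefore
$$P(T_n\le\tau_n)\le P\bigl(T^{>\delta}\le\tau+\epsilon,\ X(I_n)\le\epsilon-b\bigr)+o(1).$$
The covariances of $X(I_n)$ with the $W(t)$ are at most $\sqrt{h_n}\to0$. So $X(I_n)$ is asymptotically independent of every cylinder event of $W$ and, by approximation, of every fixed event determined by $W$. Letting $n\to\infty$ and then $\epsilon,\delta\to0$ gives
$$\limsup_nP(T_n\le\tau_n)\le(1-\alpha)\Phi(-b).$$

For the converse, take $m=\lfloor1/h_n\rfloor$ disjoint supports $J_i$ and put $a=\sqrt{2\log m}$. Under the null hypothesis, the likelihood ratio of the uniform mixture of these alternatives is at least
$$L:=\frac1m\sum_{i=1}^me^{\theta_nX(J_i)-\theta_n^2/2}\,\mathbf 1(X(J_i)\le a).$$
Its mean is $\Phi(a-\theta_n)\to\Phi(-b)$, and its variance is at most $m^{-1}e^{\theta_n^2}\bar\Phi(2\theta_n-a)=O(1/a)$. So any level $\alpha$ test $\phi$ has average type II error at least
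$$E_0\bigl((1-\phi)L\bigr)\ge(1-\alpha)\Phi(-b)-o(1).\qquad\square$$
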